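# Nearly Optimal Differentially Private Regression for Neural Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax excess population risk of differentially private (DP) regression when the regression function is a fully connected network of fixed architecture and bounded weights. For one ReLU neuron the rate is known to be $\frac dN+(\frac d{N\varepsilon})^2$, where $d$ is the dimension and $N$ is the sample size. We prove that, for Gaussian inputs and constant noise level, the rate for a network is

$$\tilde\Theta\Big(\frac dN+\Big(\frac d{N\varepsilon}\Big)^{1+1/r}\Big).$$

For bias-free ReLU networks with $k\ge2$ neurons in the first layer, $r=2$ if there is one hidden layer and $r=k$ if there are more. For ReLU networks with biases, $r=\infty$. For tanh, sigmoid, softplus, GELU and similar analytic activations, $r=1$ at every depth and width. Thus architectures that share a non-private rate have polynomially different costs of privacy. One pure DP algorithm attains all of these rates, and a tracing attack shows that they cannot be improved under $(\varepsilon,\delta)$-DP. For one hidden layer with nonnegative output weights, we also attain the exponent $3/2$ in polynomial time.

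## 1 Introduction

Models trained on personal records can reveal those records, and Differential Privacy (DP) [Dwork et al., 2006] is the standard way to limit this leakage. Its statistical cost is well understood for convex stochastic optimization [Bassily et al., 2014, 2019]. Much less is known about neural networks, the models that motivate most work on private non-convex learning.

We study the well-specified problem. The dataset $D=\{(x_i,y_i)\}_{i=1}^N$ consists of i.i.d. draws from

$$y=f_*(x)+z,\qquad x\in\mathbb R^d,\tag{1}$$

where $z$ is centered noise and $f_*$ is an unknown network of known architecture. The goal is a DP predictor $\hat f$ with small excess population risk $\mathcal L(\hat f)-\mathcal L(f_*)$, where $\mathcal L(f)=\frac12\mathbb E(f(x)-y)^2$.

Recently, Ding et al. [2025] treated one ReLU neuron as a first step toward multi-layer networks. They gave upper and lower bounds of order $(\frac d{N\varepsilon})^2$ for the cost of privacy, the same as in linear regression. For a larger network, a covering argument with the exponential mechanism gives only $\tilde O(\frac d{N\varepsilon})$. This leaves a quadratic gap, and it leaves open whether hidden layers make privacy more expensive at all.

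In this paper we close the gap for every fully connected architecture, with ReLU or with any of the usual smooth activations. Table 1 lists the rates.

| Activation | Architecture | $r$ | Cost of privacy |
|---|---|---|---|
| Smooth | any depth and widths, with or without biases | $1$ | $(\frac d{N\varepsilon})^2$ |
| ReLU | no biases, $k=1$ | $1$ | $(\frac d{N\varepsilon})^2$ |
| ReLU | no biases, one hidden layer, $k\ge2$ | $2$ | $(\frac d{N\varepsilon})^{3/2}$ |
| ReLU | no biases, two or more hidden layers | $k$ | $(\frac d{N\varepsilon})^{1+1/k}$ |
| ReLU | with biases | $\infty$ | $\frac d{N\varepsilon}$ |

*Table 1: At constant noise level, the minimax risk is $d/N$ plus the last column, up to logarithmic factors. Here $k$ is the width of the first hidden layer.*

We make three contributions.

**1)** We give an $\varepsilon$-DP algorithm, DP-Tournament, that attains every rate in Table 1. It applies to sub-Gaussian inputs whose low-dimensional marginals have density bounded below near the origin, and it needs no symmetry. The main ingredient is a dimension-free inequality that limits how sharply the difference of two networks can peak.

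**2)** DP-Tournament takes time exponential in $d$. For bias-free ReLU networks with one hidden layer and nonnegative output weights, we give a polynomial-time algorithm, DP-SubspaceFit, under Gaussian inputs. It is nearly optimal whenever $\varepsilon\le\sqrt{d/N}$, and it needs no separation between the neurons.

**3)** We prove matching lower bounds for all $(\varepsilon,\delta)$-DP algorithms with $\delta\le\varepsilon/\sqrt d$. In particular, the single-neuron rate fails as soon as a second ReLU neuron is added to the first layer.

## 2 Related Work

**Private Regression.** Nearly optimal rates for linear regression appear in Cai et al. [2021] and Varshney et al. [2022]. One ReLU neuron was studied by Shen et al. [2023] and Ding et al. [2024, 2025].

**Private Neural Networks.** Shen et al. [2023] give a sample bound for two-layer ReLU networks that is exponential in the inverse accuracy. They also analyze deeper networks in the kernel regime. Bassily et al. [2022] prove margin bounds, and Ge et al. [2026] obtain rates for Langevin dynamics conditional on a small optimization error. Papernot et al. [2021] found empirically that tempered sigmoids outperform ReLU in private training. We know of no earlier matching upper and lower bounds for a fixed multi-neuron architecture.

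**Techniques.** Our tournament draws on private hypothesis selection [Bun et al., 2019], clamped likelihood ratio tests [Canonne et al., 2019], and robust min-max estimators [Audibert and Catoni, 2011, Baraud et al., 2017]. The lower bound adapts the tracing and score attacks of Cai et al. [2021, 2023]. The role of the first absolute moment of the score was identified for local privacy by Duchi and Ruan [2018]; see also McMillan et al. [2022]. Zhou et al. [2021] observed that splitting a neuron by an angle $h$ produces squared loss of order $h^3$. Our shallow hard instance is built on their example. The use of resolution of singularities for analytic models follows Watanabe [2009]. DP-SubspaceFit starts from the second-moment subspace method of Diakonikolas et al. [2020] and the noisy power method [Hardt and Price, 2014]. Without privacy, positive networks can now be learned in time polynomial in the width as well [Diakonikolas et al., 2026, Zheng, 2026].

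The closest work is Ding et al. [2025]. Their algorithm makes one pass over the data and allows discrete symmetric inputs, which our assumptions exclude. Their results concern one neuron, and our lower bound shows that their rate cannot extend to ReLU networks.

## 3 Preliminaries

**Notations.** We write $t_+=\max\{t,0\}$, and $\operatorname{clip}_a$ is the projection onto $[-a,a]$. The orthogonal projection onto a subspace $E$ is $P_E$. Vectors carry the Euclidean norm $\|\cdot\|$, and $\|\cdot\|_{L^p}$ refers to the law of $x$. Thus $\mathcal L(f)-\mathcal L(f_*)=\frac12\|f-f_*\|_{L^2}^2$.

**Definition 1 (Differential Privacy [Dwork et al., 2006]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in S]\le e^\varepsilon\mathbb P[\mathcal A(D')\in S]+\delta$ for all events $S$ and all $D,D'$ that differ in one record. It is $\varepsilon$-DP if this holds with $\delta=0$.

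**Definition 2 (Network Class).** An *architecture* consists of hidden widths $k=k_1,k_2,\dots,k_L$, an activation $\phi$, a bound $B\ge1$, and a choice of whether biases are allowed. Its class $\mathcal F$ consists of the functions

$$f(x)=a^\top\phi\big(W_L\cdots\phi(W_1x+b_1)\cdots+b_L\big)$$

in which $a$ and all rows of all $W_l$ have norm at most $B$. The entries of the $b_l$ lie in $[-B,B]$, or vanish if biases are not allowed. The activation is either ReLU or *smooth*. By smooth we mean nonconstant and real analytic on $\mathbb R$, with each derivative of order at least one bounded.

**Definition 3 (Localization Order).** Set $r=1$ for a smooth activation and $r=\infty$ for ReLU with biases. For ReLU without biases, set $r=\min\{k,2\}$ if $L=1$ and $r=k$ if $L\ge2$.

**Assumption 1 (Noise).** $\mathbb E[z\mid x]=0$, and $\mathbb P(|z|>t\mid x)\le2e^{-t^2/(2\sigma^2)}$ for all $t>0$, where $\sigma\in(0,1]$ is known.

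**Assumption 2 (Inputs).** There is a constant $K$ such that $\mathbb E\exp(\langle u,x\rangle^2/K^2)\le2$ for all unit vectors $u$. Moreover, for every $2k$-dimensional subspace $E$, the vector $P_Ex$ has density at least $1/K$ on the centered ball of radius $1/K$ in $E$.

**Remark 1.** Assumption 2 holds for $\mathcal N(0,I_d)$ and for the uniform law on $[-1,1]^d$, with $K$ independent of $d$. It also holds for all isotropic, log-concave, $O(1)$-sub-Gaussian laws [Lovász and Vempala, 2007, Theorem 5.14]. The activations tanh, sigmoid, softplus, GELU and SiLU are smooth.

Throughout, $d\ge2k$ and $0<\varepsilon\le1$. Constants $c,C$ depend only on the architecture and on $K$, and may change from line to line. We put

$$\eta=\frac d{N\varepsilon},\qquad\Lambda=\log\frac{eN}\sigma,\qquad\Psi_r=\frac{\sigma^2d}N+(\sigma\eta)^{1+\frac1r}+\eta^{\frac{r+1}{r-1}}.\tag{2}$$

The last term of $\Psi_r$ is omitted when $r=1$. Both exponents equal $1$ when $r=\infty$.

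## 4 DP-Tournament Algorithm

The difference between the losses of two predictors on one record factors as

$$\tfrac12(y-f)^2-\tfrac12(y-g)^2=(g-f)\Big(y-\frac{f+g}2\Big).$$

Near the truth, the second factor has size $\sigma$. The sensitivity of a comparison is therefore governed by the *height* of $g-f$, whereas the risk is governed by its $L^2$ norm. For one neuron these are comparable. Two networks, however, can differ by a narrow peak.

Algorithm 1 clips the two factors separately and tries all dyadic heights at once. It searches a set $\mathcal G\subset\mathcal F$, fixed in advance, that approximates every $f\in\mathcal F$ within $\sigma/N$ in $L^2$. A net of the parameter set gives such a $\mathcal G$ with $\log|\mathcal G|\le Cd\Lambda$ (Appendix A.2).

> **Algorithm 1: DP-Tournament**
>
> **Input:** data $D$, parameters $\varepsilon,\sigma$, candidates $\mathcal G$, tolerance $\kappa$.
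>
> 1. Let $\mathcal T=\{2^j:j\in\mathbb Z\}\cap[\sigma/N,2N]$ and $s=\log(|\mathcal G||\mathcal T|)+2\Lambda$.
> 2. For $\tau\in\mathcal T$, set $M_\tau=\max\{\tau,4\sigma\sqrt\Lambda\}$ and $\operatorname{pen}(\tau)=3sM_\tau/\tau+2N\kappa/M_\tau$.
> 3. For $f,g\in\mathcal G$ and $\tau\in\mathcal T$, compute
> $$T_\tau(f,g)=\frac1{\tau M_\tau}\sum_{i=1}^N\operatorname{clip}_\tau\big(g(x_i)-f(x_i)\big)\operatorname{clip}_{M_\tau}\Big(y_i-\frac{f(x_i)+g(x_i)}2\Big).$$
> 4. Set $\operatorname{score}(f)=\max_{g,\tau}\{T_\tau(f,g)-\operatorname{pen}(\tau)\}$.
> 5. **Return** $\hat f\in\mathcal G$, drawn with probability proportional to $\exp(-\varepsilon\operatorname{score}(\hat f)/4)$.

**Theorem 1 (Privacy Guarantee).** *DP-Tournament is $\varepsilon$-DP.*

**Theorem 2 (Utility Guarantee).** *Let $f_*\in\mathcal F$, and let Assumptions 1 and 2 hold. There is a constant $C_1$ such that, if $N\varepsilon\ge C_1d\Lambda^{C_1}$, then DP-Tournament with $\kappa=\sigma/N$ satisfies*

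$$\mathbb E\,\mathcal L(\hat f)-\mathcal L(f_*)\le C\Lambda^C\,\Psi_r.$$

**Remark 2.** The algorithm does not use $r$. Its running time is $(eN/\sigma)^{O(d)}$. For finite $r$, the last term of $\Psi_r$ is at most the middle one when $\eta\le\sigma^{r-1}$, so it matters only at small noise levels.

The order $r$ enters the proof through the following inequality.

**Theorem 3 (Peak Inequality).** *Under Assumption 2 there are constants $C,q$ with the following property. Let $f,g\in\mathcal F$, and let $E$ be a $2k$-dimensional subspace containing the first-layer rows of both. Then for all $x\in\mathbb R^d$,*

$$|f(x)-g(x)|\le C(1+\|P_Ex\|)^q\,\|f-g\|_{L^2}^{2/(r+1)}.$$

*For $r=\infty$ the last factor is $1$.*

**Remark 3.** Informally, a discrepancy of height $h$ must occupy probability at least of order $h^{r-1}$. For one hidden ReLU layer, a peak spreads along a hyperplane. For deeper ReLU networks it can be thin in only $k-1$ directions, even though $f-g$ depends on $2k$. For smooth activations it cannot be thin in any direction. No identifiability or separation of neurons is assumed.

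## 5 Efficient DP-SubspaceFit

The main drawback of Algorithm 1 is its running time. We now remove it for the class $\mathcal F^+$ of bias-free ReLU networks with one hidden layer, $k\ge2$, and nonnegative output weights. In this section $x\sim\mathcal N(0,I_d)$, $\sigma=1$ and $0<\delta<1$.

The algorithm first finds a $2k$-dimensional subspace $U$ that nearly contains the neurons. Fitting a function of $P_Ux$ alone would leave too much error. The algorithm therefore also fits the first-order dependence of $f_*$ on the remaining coordinates.

The data are split into $C\Lambda^2$ batches of equal size $n$. We use two statistics, indexed by a unit vector $u$ and a set $S\subset U$:

$$Q_u(x,y)=\sqrt{2\pi}\,y\,(\langle u,x\rangle x-u),\qquad Q_S(x,y)=y\,\mathbb 1[P_Ux\in S]\,P_{U^\perp}x.$$

For either statistic, $\bar Q$ is its batch average after vectors longer than $R=C\Lambda^{3/2}\sqrt d$ are replaced by $0$. A *query* takes a fresh batch and returns

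$$\tilde Q=\bar Q+\mathcal N\Big(0,\frac{8R^2\log(1.25/\delta)}{n^2\varepsilon^2}I_d\Big).$$

Let $\mathcal P$ be the family of partitions of $U$ generated by $k$ open halfspaces through the origin, with normals in a $1/N$-net of the unit sphere of $U$. Let $\mu$ be the standard Gaussian measure on $U$. For $\Pi\in\mathcal P$ and vectors $\nu=(\nu_S)_{S\in\Pi}$, define

$$\operatorname{obj}_\Pi(h;\nu)=\sum_{S\in\Pi}\big(\mu(S)\|h_S\|^2-2\langle h_S,\nu_S\rangle\big),\qquad h_S\in U^\perp,\ \|h_S\|\le b.$$

> **Algorithm 2: DP-SubspaceFit**
>
> **Input:** data $D$, parameters $\varepsilon,\delta$.
>
> 1. Set $\gamma_0=C\log^C(eN/\delta)(\sqrt{d/N}+\eta)$, $\gamma=C\Lambda\gamma_0$, $b=C\sqrt\gamma$ and $W=\{0\}$. If $\gamma>1$, return $0$.
> 2. Repeat the following $C\Lambda$ times, stopping if $W=\mathbb R^d$. Draw a uniform unit vector $u_0\in W^\perp$. For $0\le i<I=\lceil\log_2d\rceil+2$, let $u_{i+1}$ be $P_{W^\perp}\tilde Q_{u_i}$, normalized. Then add $u_0,\dots,u_I$ to $W$.
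> 3. Query $\tilde Q_u$ for each $u$ in an orthonormal basis of $W$. Project the answers to $W$ and symmetrize the resulting matrix. Let $U$ be the span of its top $2k$ eigenvectors.
> 4. Run Algorithm 1 with $\kappa=C\gamma$ on a fresh batch of records $(P_Ux_i,y_i/C)$. Undo the scaling of the labels and call the result $\hat G$.
> 5. On a fresh batch, select $\Pi\in\mathcal P$ by the $\varepsilon$-DP exponential mechanism with loss $\min_h\operatorname{obj}_\Pi(h;(\bar Q_S)_S)$ and sensitivity $4bR/n$.
> 6. Query $\tilde Q_S$ for each $S\in\Pi$. Let $h$ minimize $\operatorname{obj}_\Pi(h;(\tilde Q_S)_S)$, and let $\hat H=h_S$ on the cell $S$.
> 7. **Return** $\hat f(x)=\hat G(P_Ux)+\langle\hat H(P_Ux),x\rangle$.

**Theorem 4 (Privacy Guarantee).** *DP-SubspaceFit is $(\varepsilon,\delta)$-DP. For fixed $k$ and $B$, it uses a number of arithmetic operations polynomial in $N$ and $d$.*

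**Theorem 5 (Utility Guarantee).** *For every $f_*\in\mathcal F^+$, DP-SubspaceFit satisfies*

$$\mathbb E\,\mathcal L(\hat f)-\mathcal L(f_*)\le C\log^C(eN/\delta)\Big[\Big(\frac dN\Big)^{3/4}+\Big(\frac d{N\varepsilon}\Big)^{3/2}\Big].$$

**Remark 4.** The second term dominates when $\varepsilon\le\sqrt{d/N}$, which is exactly the range in which privacy affects the single-neuron rate. In this range the bound matches Theorem 7. For larger $\varepsilon$ it is weaker than Theorem 2.

## 6 Lower Bound

Let $x\sim\mathcal N(0,I_d)$ and $z\sim\mathcal N(0,\sigma^2)$ be independent. The private minimax risk is

$$\mathcal M_{\varepsilon,\delta}(\mathcal F)=\inf_{\mathcal A}\sup_{f_*\in\mathcal F}\mathbb E\big[\mathcal L(\mathcal A(D))-\mathcal L(f_*)\big].$$

The infimum is over all $(\varepsilon,\delta)$-DP algorithms, whose outputs need not be networks.

All our hard instances hide one direction. Write $x=(x',x'')\in\mathbb R^{d-m}\times\mathbb R^m$ with $m\ge2$. Fix a Lipschitz function $F(x',t)$, and put $f_v(x)=F(x',\langle v,x''\rangle)$ for unit $v\in\mathbb R^m$. With $Z\sim\mathcal N(0,1)$ independent of $x'$, define

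$$A=\mathbb E\operatorname{Var}\big(F(x',Z)\mid x'\big),\qquad J_0=\mathbb P\big(F(x',Z)\ne F(x',0)\big),$$

$$J_p=\mathbb E|\partial_tF(x',Z)|^p\quad(p=1,2).$$

**Lemma 6.** *Let $\delta\le\varepsilon/\sqrt d$. Every $(\varepsilon,\delta)$-DP algorithm has expected excess risk at least $A/32$ on some $f_v$, provided that one of the following holds:*

*(a) $NJ_2\le\sigma^2m/50$;*

*(b) $N\varepsilon J_1\le\sigma m/50$;*

*(c) $\delta=0$ and $N\varepsilon J_0\le m/50$.*

**Remark 5.** Ding et al. [2025] bound the out-of-sample attack statistic through its second moment. Here that would replace $J_1$ by $\sqrt{J_2}$. Since $A\le J_2$ by the Gaussian Poincaré inequality, it could never give more than $(\sigma\eta)^2$. Condition (b) uses the fact that $J_1\ll\sqrt{J_2}$ when few records carry information about $v$.

ReLU networks create such rare records even from Gaussian inputs. Two nearly parallel neurons produce the wedge $(h|t|-|x_1|)_+$. A second hidden layer produces the cone $(ht-\sum_{j<k}|x_j|)_+$.

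**Theorem 7.** *Let $\eta\le1$ and $\delta\le\varepsilon/\sqrt d$. For finite $r$,*

$$\mathcal M_{\varepsilon,\delta}(\mathcal F)\ge c\Big[\frac{\sigma^2d}N+(\sigma\eta)^{1+1/r}\Big],\qquad\mathcal M_{\varepsilon,0}(\mathcal F)\ge c\,\Psi_r.$$

*For $r=\infty$ the same bounds hold with $c/\Lambda^2$ in place of $c$. The bounds with $r=2$ also hold for $\mathcal F^+$.*

**Remark 6.** Suppose $N\varepsilon\ge C_1d\Lambda^{C_1}$. Theorems 2 and 7 then give $\mathcal M_{\varepsilon,0}(\mathcal F)=\tilde\Theta(\Psi_r)$ for all $\sigma\in(0,1]$. They give the same rate for $(\varepsilon,\delta)$-DP when $\sigma$ is constant or $\eta\le\sigma^{r-1}$. This proves Table 1.

At constant $\sigma$ and finite $r$, the non-private rate is therefore attainable exactly when $N\gtrsim d/\varepsilon^{r+1}$, up to logarithmic factors. This threshold is $d/\varepsilon^2$ for smooth networks. For bias-free ReLU networks with $k\ge2$, it is $d/\varepsilon^3$ with one hidden layer and $d/\varepsilon^{k+1}$ with more.

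## 7 Conclusion

We determined the private minimax rate of regression for every fixed fully connected architecture with ReLU or a smooth activation. The quadratic privacy term of one neuron persists for all smooth networks. For ReLU it deteriorates with a second neuron, a second hidden layer, or a bias. These statements compare classes of regression functions; they do not say that a smooth student learns a ReLU teacher faster.

Three questions remain open. Our constants and powers of logarithms depend on the architecture, and for smooth activations they are not explicit. We do not know whether the last term of (2) is necessary when $\delta>0$. Finally, we attain the optimal rate in time polynomial in $d$ only in the setting of Remark 4.

---

# Supplementary Material

## A DP-Tournament

### A.1 Privacy Guarantee

**Proof of Theorem 1.** Each record contributes a number in $[-1,1]$ to $T_\tau(f,g)$. The sets $\mathcal G,\mathcal T$ and the penalties do not depend on the data. Hence every score has sensitivity at most $2$, and step 5 is the $\varepsilon$-DP exponential mechanism [McSherry and Talwar, 2007]. ∎

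### A.2 Utility Guarantee

Let $f,g,E$ be as in Theorem 3, with parameter vectors $\theta_f,\theta_g$. Since $\phi$ is Lipschitz, induction over the layers gives

$$|f(x)|\le C(1+\|P_Ex\|),\qquad|f(x)-g(x)|\le C\|\theta_f-\theta_g\|(1+\|P_Ex\|).\tag{3}$$

Assumption 2, applied to an orthonormal basis of $E$, gives

$$\mathbb P(\|P_Ex\|>t)\le Ce^{-ct^2}.\tag{4}$$

Thus $\|f\|_{L^4}\le C$ on $\mathcal F$. The parameters lie in a ball of radius $C$ in dimension at most $Cd$. A $c\sigma/N$-net of them yields the required $\mathcal G$, and $s\le Cd\Lambda$.

In the next two lemmas $f_*$ need not belong to $\mathcal F$. Write $\mathcal E_\tau(\Delta)=\mathbb E\min\{\Delta(x)^2,\tau^2\}$.

**Lemma 8.** *Let Assumption 1 hold and let $\kappa\ge\sigma/N$. Suppose that $f_0\in\mathcal G$ satisfies $\|f_*-f_0\|_{L^1}\le\kappa$. With probability at least $1-2e^{-2\Lambda}$, for all $\tau\in\mathcal T$,*

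$$\mathcal E_\tau(\hat f-f_0)\le\frac{24M_\tau^2s}N+\frac{16\tau M_\tau s}{N\varepsilon}+16\tau\kappa.$$

**Proof.** Fix $g\in\mathcal G$ and $\tau\in\mathcal T$. Write $M=M_\tau$, $\Delta=f_0-g$, $\bar\Delta=\operatorname{clip}_\tau(\Delta)$ and $\mathcal E=\mathcal E_\tau(\Delta)$.

The function $m_x(t)=\mathbb E[\operatorname{clip}_M(t+z)\mid x]$ is nondecreasing and $1$-Lipschitz. For $|t|\le M/2$,

$$|m_x(t)-t|\le\mathbb E[(|z|-M/2)_+\mid x]\le\sqrt{2\pi}\,\sigma e^{-M^2/(8\sigma^2)}\le\sigma/N\le\kappa.$$

The quantity $\tau M\,T_\tau(g,f_0)$ is a sum of $N$ independent copies of

$$Y=\bar\Delta\cdot\operatorname{clip}_M(\Delta/2+f_*-f_0+z).$$

By monotonicity, $\bar\Delta\,m_x(\Delta/2)\ge\bar\Delta\,m_x(\bar\Delta/2)$. Since $|\bar\Delta|\le\tau\le M$, it follows that

$$\mathbb E[Y\mid x]\ge\bar\Delta\,m_x(\bar\Delta/2)-\tau|f_*-f_0|\ge\tfrac12\bar\Delta^2-\tau\kappa-\tau|f_*-f_0|.$$

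Hence $\mathbb EY\ge\mathcal E/2-2\tau\kappa$. Also $|Y|\le M^2$ and $\mathbb EY^2\le M^2\mathcal E$. By Bernstein's inequality, with probability at least $1-e^{-s}$ the sample mean of $Y$ falls below $\mathbb EY$ by at most

$$\sqrt{\frac{2M^2\mathcal Es}N}+\frac{M^2s}N\le\frac{\mathcal E}4+\frac{3M^2s}N.$$

A union bound shows that, with probability at least $1-e^{-2\Lambda}$,

$$T_\tau(g,f_0)\ge\frac{N\mathcal E_\tau(g-f_0)}{4\tau M_\tau}-\operatorname{pen}(\tau)\qquad\text{for all }g,\tau.\tag{5}$$

Since $T_\tau$ is antisymmetric, (5) gives $\operatorname{score}(f_0)\le0$. The exponential mechanism then returns $\hat f$ with $\operatorname{score}(\hat f)\le4s/\varepsilon$, except with probability $|\mathcal G|e^{-s}\le e^{-2\Lambda}$. Applying (5) to $g=\hat f$ gives

$$\frac{N\mathcal E_\tau(\hat f-f_0)}{4\tau M_\tau}\le2\operatorname{pen}(\tau)+\frac{4s}\varepsilon,$$

which is the claim. ∎

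**Lemma 9.** *Suppose in addition that Assumption 2 holds and $N\varepsilon\ge C_1d\Lambda^{C_1}$. On the event of Lemma 8,*

$$\|\hat f-f_0\|_{L^2}^2\le C\Lambda^C\big(\Psi_r+\kappa^{1+1/r}\big).$$

**Proof.** Let $\mathcal R=\|\hat f-f_0\|_{L^2}^2\le C$. We may assume $\mathcal R\ge\sigma^2/N$. By Theorem 3 and (4),

$$|\hat f(x)-f_0(x)|\le\tau_0:=C\Lambda^{q/2}\mathcal R^{1/(r+1)}$$

outside a set of inputs of probability at most $e^{-4\Lambda}$. By Cauchy–Schwarz and the $L^4$ bound, that set contributes at most $C\sigma^2/N^2$ to $\mathcal R$.

For large $C_1$ we have $\tau_0\in[\sigma/N,N]$, so some $\tau\in\mathcal T$ lies in $[\tau_0,2\tau_0]$. For this $\tau$,

$$\mathcal R\le\mathcal E_\tau(\hat f-f_0)+C\sigma^2/N^2.$$

Apply Lemma 8 with $M_\tau\le4\sigma\sqrt\Lambda+\tau$, $s\le Cd\Lambda$ and $d/N\le\eta$. With $\Gamma=C\Lambda^{q+2}$, we obtain

$$\mathcal R\le\Gamma\Big[\frac{\sigma^2d}N+(\sigma\eta+\kappa)\mathcal R^{\frac1{r+1}}+\eta\,\mathcal R^{\frac2{r+1}}\Big].$$

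One of the three terms is at least $\mathcal R/3$. Therefore

$$\mathcal R\le\frac{3\Gamma\sigma^2d}N,\quad\text{or}\quad\mathcal R\le\big(3\Gamma(\sigma\eta+\kappa)\big)^{1+\frac1r},\quad\text{or}\quad\mathcal R^{\frac{r-1}{r+1}}\le3\Gamma\eta.$$

For $r=1$ the third case is impossible, because $3\Gamma\eta<1$ when $C_1$ is large. Every remaining case gives the claim. ∎

**Proof of Theorem 2.** Choose $f_0\in\mathcal G$ with $\|f_*-f_0\|_{L^2}\le\sigma/N$, and apply Lemma 9 with $\kappa=\sigma/N\le\sigma\eta$. The excess risk is always at most $C$, so the failure event contributes at most $C\sigma^2/N^2$. ∎

### A.3 Peak Inequality

Put $\Delta=f-g$. Since $\Delta(x)=\Delta(P_Ex)$, we work inside $E\cong\mathbb R^{2k}$ and take orthogonal complements there. Let $\mathbb B$ be the centered ball of radius $1/K$ in $E$. Assumption 2 gives

$$\int_{\mathbb B}\Delta^2\le K\|\Delta\|_{L^2}^2.\tag{6}$$

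For $r=\infty$, Theorem 3 follows from (3). The remaining cases are Lemmas 11, 12 and 13.

For bias-free ReLU networks, $\Delta$ is positively homogeneous and $\ell$-Lipschitz for a constant $\ell$. The next lemma shows that a peak of such a function forces large values on a bigger set.

**Lemma 10.** *Let $\Delta=\sum_{j=1}^p\Delta_j$ be positively homogeneous and $\ell$-Lipschitz, with $p\le2k$. Suppose that $\Delta_j$ is invariant under translations by a subspace $H_j$ of codimension $m\ge1$. Let $x_0$ be a unit vector and $h=|\Delta(x_0)|$. Then:*

*(i) $h^{m+2}\le C\|\Delta\|_{L^2}^2$.*

*(ii) If $\operatorname{dist}(x_0,H_j)\ge1/4$ for every $j$, then $h^{m+1}\le C\|\Delta\|_{L^2}^2$.*

**Proof.** Assume $h>0$, and put $\rho=h/(2\ell)\le1/2$. Independently, draw $\lambda$ uniformly from $[1,2]$, draw $\xi$ uniformly from the centered ball of radius $\rho$, and draw each $a_j$ uniformly from the unit ball of $H_j$. Then $X=\lambda x_0+\xi$ satisfies $|\Delta(X)|\ge h/2$.

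The difference operators in the directions $a_1,\dots,a_p$ commute, and the $j$-th one annihilates $\Delta_j$. Their product therefore annihilates $\Delta$. With $a_S=\sum_{j\in S}a_j$, this reads

$$\sum_{S\subseteq[p]}(-1)^{|S|}\Delta(X+a_S)=0.$$

Consequently

$$h^2\le C\max_{S\ne\emptyset}\mathbb E\,\Delta(X+a_S)^2.\tag{7}$$

Suppose that $Y$ is independent of $\xi$ and has density at most $C$ on a subspace of codimension $m'$. Any ball of radius $\rho$ then has $Y$-probability at most $C\rho^{2k-m'}$, so $Y+\xi$ has density at most $C\rho^{-m'}$. Adding further independent vectors preserves this bound.

Fix $j\in S$. In general we take $Y=a_j$ and $m'=m$. In case (ii) we take $Y=\lambda x_0+a_j$, which has density at most $C$ on $\mathbb Rx_0+H_j$, so $m'=m-1$.

Since $\|X+a_S\|\le2k+3$, homogeneity and (6) give

$$\mathbb E\,\Delta(X+a_S)^2\le C\rho^{-m'}\int_{\|x\|\le2k+3}\Delta^2\le Ch^{-m'}\|\Delta\|_{L^2}^2.$$

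Combine this with (7). ∎

**Lemma 11 (One Hidden Layer).** *For bias-free ReLU networks with $L=1$, we have $|\Delta(x)|\le C\|x\|\,\|\Delta\|_{L^2}^{2/3}$.*

**Proof.** Each of the $2k$ neurons is invariant along a hyperplane. Apply Lemma 10(i) with $m=1$ and $x_0=x/\|x\|$. ∎

**Lemma 12 (Any Depth).** *For bias-free ReLU networks, we have $|\Delta(x)|\le C\|x\|\,\|\Delta\|_{L^2}^{2/(k+1)}$.*

**Proof.** Choose $k$-dimensional subspaces $U,V\subset E$ with $f=f\circ P_U$ and $g=g\circ P_V$. Define

$$\mathcal C=\big\{x:\min\{\|P_Ux\|,\|P_Vx\|\}\ge\|x\|/4\big\},\qquad h=\max\{|\Delta(x)|:x\in\mathcal C,\ \|x\|=1\}.$$

Step 1 below shows that $\mathcal C\ne\{0\}$. Lemma 10(ii), with $H_1=U^\perp$ and $H_2=V^\perp$, gives $h^{k+1}\le C\|\Delta\|_{L^2}^2$. It remains to prove that $|\Delta(x)|\le Ch\|x\|$ on all of $E$.

*Step 1: lifting into the cone.* Let $0\ne v\in V$. The space $\mathbb Rv+V^\perp$ has dimension $k+1$, so it contains a unit vector $e\in U$. After changing its sign if necessary, write $e=\alpha v/\|v\|+w$ with $\alpha\in[0,1]$ and $w\in V^\perp$. Set $v^\#=v+\|v\|w$. Then

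$$P_Vv^\#=v,\qquad\|v^\#\|\le\sqrt2\|v\|,\qquad\|P_Uv^\#\|\ge\langle v^\#,e\rangle=\|v\|(\alpha+\|w\|^2)\ge\|v\|.$$

In particular $v^\#\in\mathcal C$. By symmetry, every $u\in U$ has a lift $u^\flat\in\mathcal C$ with $P_Uu^\flat=u$ and $\|u^\flat\|\le\sqrt2\|u\|$.

*Step 2: short increments of $g$ along $U^\perp$.* Let $a\in U^\perp$ with $\|a\|\le\|v\|/2$. Both $v^\#$ and $v^\#+a$ have norm at most $2\|v\|$. Their projections to $U$ and to $V$ have norm at least $\|v\|/2$. Hence both points lie in $\mathcal C$. The function $f$ takes the same value at the two points, so

$$|g(v+a)-g(v)|=|\Delta(v^\#+a)-\Delta(v^\#)|\le4h\|v\|.\tag{8}$$

*Step 3: long increments.* Let $x\in E$ and $0\ne a\in U^\perp$, and put $v_t=P_V(x+ta)$. Consider an interval $[t_0,t_1]\subset[0,1]$ on which $v_t$ does not vanish. Starting at $t_0$, move repeatedly from $t$ to $\min\{t_1,\,t+\|v_t\|/(2\|a\|)\}$. This reaches $t_1$ in finitely many steps.

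By (8), a step from $t$ changes $g(x+ta)$ by at most $4h\|v_t\|$. For every step but the last, $\|v_t\|$ equals $2\|a\|$ times the step length. The total change is therefore at most

$$8h\|a\|(t_1-t_0)+4h(\|x\|+\|a\|).$$

The affine map $t\mapsto v_t$ either vanishes identically, in which case $g(x+ta)=0$ throughout, or has at most one zero. Splitting at that zero and using continuity, we get

$$|g(x+a)-g(x)|\le16h(\|x\|+\|a\|).\tag{9}$$

*Step 4: conclusion.* Given $x\in E$, let $a=(P_Ux)^\flat-x$. Then $a\in U^\perp$, $\|a\|\le3\|x\|$, and $x+a\in\mathcal C$. Since $f(x+a)=f(x)$, inequality (9) gives

$$|\Delta(x)|\le|\Delta(x+a)|+|g(x+a)-g(x)|\le66h\|x\|.\qquad∎$$

For smooth activations we use the following form of resolution of singularities [Hironaka, 1964; see Atiyah, 1970, and Bierstone and Milman, 1988, Section 4].

> Let $\Phi$ be real analytic and not identically zero near $\theta_0\in\mathbb R^p$. Then there are a neighborhood $O$ of $\theta_0$, a $p$-dimensional real analytic manifold $O'$, and a proper surjective analytic map $\pi:O'\to O$ with the following property. Each point of $O'$ is the origin of local coordinates in which $\Phi\circ\pi$ is a monomial times a nonvanishing analytic function.

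**Lemma 13 (Smooth Activations).** *For a smooth activation, we have $|\Delta(x)|\le C(1+\|x\|)^q\|\Delta\|_{L^2}$.*

**Proof.** In an orthonormal basis of $E$, both $f$ and $g$ are networks on $\mathbb R^{2k}$. Their joint parameter $\theta$ lies in a compact set $\Theta\subset\mathbb R^p$ that does not depend on $d$. Write $\Delta=\Delta_\theta$, and put $\Phi(\theta)=\int_{\mathbb B}\Delta_\theta^2$.

The map $(\theta,x)\mapsto\Delta_\theta(x)$ is analytic, so $\Phi$ is analytic on $\mathbb R^p$. It is not identically zero, since $\phi$ is nonconstant. By resolution of singularities, properness and compactness, $\Theta$ is covered by finitely many sets $\pi([-1,1]^p)$. Here each $\pi$ is analytic near the cube and satisfies

$$c\,|u^\beta|\le\sqrt{\Phi(\pi(u))}\le C\,|u^\beta|\qquad(u\in[-1,1]^p)\tag{10}$$

for some multi-index $\beta$. The exponents of the monomial are even because $\Phi\ge0$, so $\beta$ has integer entries.

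Fix one such $\pi$, and put $G(u,x)=\Delta_{\pi(u)}(x)$. Hold all coordinates of $u$ except $u_i$ fixed. Then $u_i\mapsto G(u,\cdot)$ is a smooth curve in $L^2(\mathbb B)$, and by (10) its norm is $O(|u_i|^{\beta_i})$. Its derivatives of order less than $\beta_i$ therefore vanish at $u_i=0$. These derivatives are analytic functions of $x\in\mathbb R^{2k}$ that vanish on $\mathbb B$, so they vanish everywhere:

$$\partial_{u_i}^jG(u,x)=0\qquad\text{for }u_i=0,\ j<\beta_i,\ x\in\mathbb R^{2k}.$$

This identity is preserved by differentiation in the other coordinates of $u$. Taylor's theorem, applied in one coordinate after another, now gives

$$|G(u,x)|\le|u^\beta|\sup_{u'\in[-1,1]^p}|\partial_u^\beta G(u',x)|.$$

The activation has at most linear growth and bounded derivatives. By induction over the layers, every fixed $\theta$-derivative of $\Delta_\theta(x)$ is bounded by a polynomial in $\|x\|$, uniformly for bounded $\theta$. By the chain rule, the supremum above is at most $C(1+\|x\|)^q$.

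Together with (10), this gives $|\Delta_\theta(x)|\le C(1+\|x\|)^q\sqrt{\Phi(\theta)}$ on the image of the cube. Take the largest $C$ and $q$ over the finite cover, and apply (6). ∎

This completes the proof of Theorem 3.

## B DP-SubspaceFit

### B.1 Privacy Guarantee

**Proof of Theorem 4.** A query applies the Gaussian mechanism to a statistic of sensitivity $2R/n$, so it is $(\varepsilon,\delta)$-DP [Dwork and Roth, 2014, Theorem A.1]. Step 4 is private by Theorem 1.

In step 5, replacing a record changes the vectors $(\bar Q_S)_{S\in\Pi}$ by at most $2R/n$ in total norm. It therefore changes the loss by at most $4bR/n$, as required. Each batch is used by a single private step, whose parameters depend only on earlier outputs. Parallel composition gives the privacy claim.

The candidates in steps 4 and 5 are described by $O(k^2)$ parameters, so their number is $N^{O(k^2)}$. The minimization over $h$ has a closed form. Each $\mu(S)$ can be computed within $1/N$ on a grid of polynomial size. This changes the objective by at most $Cb^2/N$, which is absorbed in the error below. ∎

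### B.2 Utility Guarantee

**Proof of Theorem 5.** The output always has $L^2$ norm at most $C$. We may therefore assume $\gamma\le1$. Since $1/N\le\gamma^2$, it suffices to show $\|\hat f-f_*\|_{L^2}^2\le C\Lambda^C\gamma^{3/2}$ with probability at least $1-C/N$.

Write $f_*(x)=\sum_{j=1}^ka_j\langle w_j,x\rangle_+$ with unit vectors $w_j$, $a_j\ge0$ and $\sum_ja_j\le C$. Put $\Sigma=\sum_ja_jw_jw_j^\top$. Since $\mathbb E[Z_+(Z^2-1)]=1/\sqrt{2\pi}$, we have $\mathbb EQ_u=\Sigma u$.

**Query error.** Condition on the earlier batches, and fix a unit vector $e$. For either statistic, the $p$-th moment norm of $\langle e,Q\rangle$ is at most $Cp^{3/2}$. By the Marcinkiewicz–Zygmund inequality, its centered batch average has $p$-th moment norm at most $Cp^2/\sqrt n$. Take $p=C\Lambda$ and apply Markov's inequality.

Sub-Gaussian tail bounds show that, with high probability, no vector is longer than $R$. They also bound the added noise in direction $e$ by $CR\log(eN/\delta)/(n\varepsilon)$. Hence, with failure probability below any prescribed power of $1/N$,

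$$|\langle e,\tilde Q-\mathbb EQ\rangle|\le\gamma_0/\sqrt d,\qquad\|\tilde Q-\mathbb EQ\|\le\gamma_0.\tag{11}$$

The second bound is the first applied to each coordinate. The same bounds hold for $\bar Q$. We use (11) only polynomially many times, so we may assume that it always holds.

**Subspace error.** Consider a round of step 2. Let $\Sigma_W=P_{W^\perp}\Sigma P_{W^\perp}$ have top eigenpair $(\lambda,e)$. Suppose that $\operatorname{tr}\Sigma_W>8k\gamma_0$. Since the rank is at most $k$, this gives $\lambda>8\gamma_0$.

By the Paley–Zygmund inequality, $|\langle e,u_0\rangle|\ge1/(2\sqrt d)$ with probability at least $3/16$. On that event, as long as $\|\Sigma_Wu_i\|\le\lambda/4$, the bounds (11) give

$$|\langle e,u_{i+1}\rangle|\ge\frac{\lambda|\langle e,u_i\rangle|-\gamma_0/\sqrt d}{\lambda/4+\gamma_0}\ge2|\langle e,u_i\rangle|.$$

This cannot happen $I$ times in a row. So some $u_i$ satisfies

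$$u_i^\top\Sigma_Wu_i\ge\|\Sigma_Wu_i\|^2/\lambda\ge\lambda/16\ge\operatorname{tr}\Sigma_W/(16k).$$

Such a round multiplies $\operatorname{tr}\Sigma_W$ by at most $1-1/(16k)$, and no round increases it. Since $\gamma_0\ge N^{-1/2}$, a Chernoff bound shows that step 2 ends with $\operatorname{tr}\Sigma_W\le8k\gamma_0$, with probability at least $1-1/N$.

Now $2k\le\dim W\le C\Lambda^2$. Step 3 therefore estimates $P_W\Sigma P_W$ within $C\Lambda\gamma_0$ in operator norm. That matrix has rank at most $k$, so the variational characterization of the top eigenspace gives $\operatorname{tr}(P_U\Sigma)\ge\operatorname{tr}(P_W\Sigma)-C\Lambda\gamma_0$. With $w_j^\perp=P_{U^\perp}w_j$, we conclude that

$$\sum_ja_j\|w_j^\perp\|^2=\operatorname{tr}(P_{U^\perp}\Sigma)\le\gamma.\tag{12}$$

**Linearization error.** From now on write $u=P_Ux$ and $x^\perp=x-u$. Decompose

$$f_*(x)=G(u)+\langle H(u),x^\perp\rangle+\rho(x),$$

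where

$$G(u)=\sum_ja_j\langle w_j,u\rangle_+,\qquad H(u)=\sum_ja_j\mathbb 1[\langle w_j,u\rangle>0]\,w_j^\perp.$$

Then $\rho=\sum_ja_j\rho_j$ with

$$0\le\rho_j\le|\langle w_j^\perp,x\rangle|\cdot\mathbb 1\big[|\langle w_j,u\rangle|\le|\langle w_j^\perp,x\rangle|\big].$$

If $\|w_j^\perp\|\le1/2$, then given $x^\perp$ the event in the indicator has probability at most $C|\langle w_j^\perp,x\rangle|$. Thus, for every unit vector $e$,

$$\mathbb E\big[\rho_j(1+|\langle e,x^\perp\rangle|)\big]\le C\|w_j^\perp\|^2,\qquad\mathbb E\rho_j^2\le C\|w_j^\perp\|^3.$$

Both bounds are immediate if $\|w_j^\perp\|>1/2$. By (12) and Hölder's inequality,

$$\mathbb E\big[\rho\,(1+|\langle e,x^\perp\rangle|)\big]\le C\gamma,\qquad\|\rho\|_{L^2}\le C\gamma^{3/4},\qquad\sum_ja_j\|w_j^\perp\|\le b.\tag{13}$$

**Estimating $G$.** We have $\mathbb E[y\mid u]=G(u)+\mathbb E[\rho\mid u]$. By (13), this function is within $C\gamma$ in $L^1$ of the network $G$. By Gaussian concentration, $y-\mathbb E[y\mid u]$ is conditionally sub-Gaussian with a constant parameter.

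After the labels are rescaled, Lemma 9 therefore applies in dimension $2k$ with $r=2$. We take $f_0$ to be the net point nearest to the rescaled $G$. The sample-size condition follows from $\gamma\le1$. We obtain

$$\|\hat G-G\|_{L^2}^2\le C\Lambda^C\gamma^{3/2}.$$

**Estimating $H$.** Put $\nu_S=\mathbb E[\mathbb 1[u\in S]H(u)]$. Since $x^\perp$ is independent of $u$,

$$\mathbb EQ_S=\nu_S+\mathbb E\big[\mathbb 1[u\in S]\,\rho\,x^\perp\big].$$

By (11) and (13), every $\bar Q_S$ in step 5 and every $\tilde Q_S$ in step 6 is within $C\gamma$ of $\nu_S$. Replacing $\nu$ by either family changes $\operatorname{obj}_\Pi$ by at most $Cb\gamma$, uniformly in $h$. With probability at least $1-1/N$, the exponential mechanism loses at most a further $Cb R\Lambda/(n\varepsilon)\le Cb\gamma$.

If $H'$ equals $h_S$ on each $S\in\Pi$, then

$$\operatorname{obj}_\Pi(h;\nu)=\mathbb E\|H'-H\|^2-\mathbb E\|H\|^2.$$

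It follows that $\mathbb E\|\hat H-H\|^2\le\mathbb E\|H'-H\|^2+Cb\gamma$ for every feasible $H'$.

Round the direction of each nonzero $P_Uw_j$ to the net. By (13) this produces a feasible $H'$, and $H'$ differs from $H$ on a set of probability at most $C/N$. Hence

$$\mathbb E\|\hat H-H\|^2\le Cb^2/N+Cb\gamma\le C\gamma^{3/2}.$$

Finally, $\hat f-f_*=(\hat G-G)+\langle\hat H-H,x^\perp\rangle-\rho$. The middle term has second moment $\mathbb E\|\hat H-H\|^2$. Adding the three errors completes the proof. ∎

## C Lower Bound

**Proof of Lemma 6.** Draw $v$ uniformly from the unit sphere of $\mathbb R^m$, and generate $D$ from $f_v$. Let $\hat f$ be the output. Let $\hat v$ be a measurable choice of unit vector minimizing $\|\hat f-f_{\hat v}\|_{L^2}$. Then $\hat v$ is $(\varepsilon,\delta)$-DP, and $\|f_{\hat v}-f_v\|_{L^2}\le2\|\hat f-f_v\|_{L^2}$.

For standard Gaussians $Z,Z'$ with correlation $\varrho$, the Hermite expansion gives $\operatorname{Cov}(\psi(Z),\psi(Z'))\le|\varrho|\operatorname{Var}\psi(Z)$. Applying this conditionally on $x'$, we get for unit vectors $u,v$

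$$\|f_u-f_v\|_{L^2}^2\ge2A(1-|\langle u,v\rangle|)\ge A(1-\langle u,v\rangle^2).$$

The excess risk averaged over $v$ is therefore at least $A(1-\omega)/8$, where $\omega=\mathbb E\langle\hat v,v\rangle^2$. It suffices to prove $\omega\le3/4$.

**The attack.** Let $p_v(D)$ be the likelihood. It is Lipschitz in $v$. Almost everywhere, its gradient on the sphere is $p_v(D)\sum_i\mathsf g_i$, where

$$\mathsf g_i=\frac{y_i-f_v(x_i)}{\sigma^2}\,\partial_tF(x_i',\langle v,x_i''\rangle)\,P_{v^\perp}x_i''.$$

Given $v$, the three factors are independent. Hence $\mathsf g_i$ has conditional mean zero, and for every fixed unit vector $u$,

$$\mathbb E|\langle u,\mathsf g_i\rangle|\le\frac{J_1}\sigma,\qquad\mathbb E\|\mathsf g_i\|\le\frac{\sqrt mJ_1}\sigma,\qquad\mathbb E\|\mathsf g_i\|^2\le\frac{mJ_2}{\sigma^2}.\tag{14}$$

These bounds also hold conditionally on $v$. Define the attack statistic $T_i=\langle\hat v,v\rangle\langle\hat v,\mathsf g_i\rangle$.

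For fixed $u$, the function $v\mapsto\frac12\langle u,v\rangle^2$ has spherical gradient $\langle u,v\rangle P_{v^\perp}u$ and spherical Laplacian $1-m\langle u,v\rangle^2$. Integration by parts on the sphere gives

$$\int\langle u,v\rangle\langle u,\nabla p_v(D)\rangle\,dv=\int\big(m\langle u,v\rangle^2-1\big)p_v(D)\,dv.$$

The law of $\hat v$ given $D$ does not depend on $v$. Integrate over $u$ with this law, and then over $D$; the bounds (14) justify Fubini's theorem. We obtain

$$\sum_{i=1}^N\mathbb ET_i=m\omega-1.\tag{15}$$

**Case (a).** By (14) and (15),

$$m\omega-1\le\mathbb E\Big\|\sum_i\mathsf g_i\Big\|\le\frac{\sqrt{NmJ_2}}\sigma.$$

Since $m\ge2$, this gives $\omega\le\frac12+50^{-1/2}<\frac34$.

**Case (b).** Let $\hat v'$ be the estimate obtained when record $i$ is replaced by an independent copy. Condition on $v$ and on both datasets. The function $\psi(u)=\langle u,v\rangle\langle u,\mathsf g_i\rangle$ is then fixed, and it is bounded by $\|\mathsf g_i\|$. Apply Definition 1 to the level sets of its positive and negative parts, and then remove the conditioning. This gives

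$$\mathbb ET_i\le\mathbb E\psi(\hat v')+(e^\varepsilon-1)\mathbb E|\psi(\hat v')|+2\delta\,\mathbb E\|\mathsf g_i\|.$$

Given $v$, the estimate $\hat v'$ is independent of $\mathsf g_i$, so the first term vanishes. By (14) and $\delta\le\varepsilon/\sqrt d$, the other two sum to at most $4\varepsilon J_1/\sigma$. Now (15) gives $\omega\le\frac12+\frac4{50}<\frac34$.

**Case (c).** Form $D^0$ from the same inputs and noise, with labels $F(x_i',0)+z_i$. The estimate $\hat v^0$ computed from $D^0$ is independent of $v$. The datasets $D$ and $D^0$ differ in $NJ_0$ records on average. Group privacy and joint convexity of the KL divergence give

$$\operatorname{KL}\big(\operatorname{law}(v,\hat v)\,\|\,\operatorname{law}(v,\hat v^0)\big)\le\varepsilon NJ_0\le m/50.$$

We can write $Z^2=\chi_m^2v_1^2$ with independent factors. Jensen's inequality then gives $\mathbb Ee^{mv_1^2/8}\le\mathbb Ee^{Z^2/8}=\sqrt{4/3}$. By the Donsker–Varadhan inequality,

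$$\frac{m\omega}8\le\frac m{50}+\frac12\log\frac43.$$

Hence $\omega\le0.16+2\log\frac43<\frac34$. ∎

**Proof of Theorem 7.** It suffices to prove a lower bound for each term separately. In all the families below, $m\ge\max\{2,d/2\}$ and $0<h\le1$. All rows have norm at most $1$, and unused weights are zero.

**Every architecture.** Let $m=d$ and $F(t)=h\,\phi^{\circ L}(t)$. This is computed by a path with one neuron in each layer. The function $\phi^{\circ L}$ is Lipschitz and nonconstant, so

$$A\ge ch^2,\qquad J_1\le Ch,\qquad J_2\le Ch^2.$$

Lemma 6(a) with $h=c\sigma\sqrt{d/N}$ gives the term $\sigma^2d/N$. Lemma 6(b) with $h=c\sigma\eta$ gives $(\sigma\eta)^2$. This settles $r=1$.

**Bias-free ReLU with $r\ge2$.** Let $x'\in\mathbb R^{r-1}$, and write $\|x'\|_1$ for its $\ell_1$ norm. If $L=1$, then $r=2$, and we take

$$F(x',t)=\frac12\Big(\frac{x_1+ht}2\Big)_++\frac12\Big(\frac{x_1-ht}2\Big)_+=\frac12(x_1)_++\frac14\big(h|t|-|x_1|\big)_+.$$

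These networks belong to $\mathcal F^+$.

If $L\ge2$, then $r=k$. The first layer computes $k^{-1/2}(ht+\sum_{j<k}x_j)_+$, together with $k^{-1/2}(x_j)_+$ for $j<k$. One neuron of the second layer combines them with weights $(1,-2,\dots,-2)/(2\sqrt k)$. Later layers pass its value on unchanged. We have $(\alpha_+-\beta)_+=(\alpha-\beta)_+$ for $\beta\ge0$, and $x_j-2(x_j)_+=-|x_j|$. The network therefore computes

$$F(x',t)=\frac1{2k}\big(ht-\|x'\|_1\big)_+.$$

In both cases $|\partial_tF|\le h$. Both $\partial_tF$ and $F(x',t)-F(x',0)$ vanish outside the set $\{\|x'\|_1\le h|t|\}$. This set has probability at most $\mathbb E(h|Z|)^{r-1}$. Hence

$$J_0\le Ch^{r-1},\qquad J_1\le Ch^r.$$

The event $\|x'\|_1\le h$ has probability at least $ch^{r-1}$. On it, $F(x',t)-F(x',t')\ge ch$ whenever $t\ge3$ and $t'\in[0,2]$. The conditional variance there is thus at least $ch^2$, so

$$A\ge ch^{r+1}.$$

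Lemma 6(b) with $h=c(\sigma\eta)^{1/r}$ gives the term $(\sigma\eta)^{1+1/r}$. When $\delta=0$, Lemma 6(c) with $h=c\eta^{1/(r-1)}$ gives the term $\eta^{(r+1)/(r-1)}$.

**ReLU with biases.** Let $m=d$ and $F(t)=(t/R-1)_+$, where $R\ge1$. Put $p=\mathbb P(Z>R)$. Then $J_0=p$ and $J_1\le p$.

Since $p\le1/2$, Cauchy–Schwarz gives $(\mathbb EF)^2\le\frac12\mathbb EF^2$. By the standard bounds on the Gaussian Mills ratio,

$$A\ge\tfrac12\mathbb EF(Z)^2\ge\tfrac12R^{-4}\,\mathbb P(Z>R+1/R)\ge c\,p\,R^{-4}.$$

Choose $R$ so that $p=\sigma\eta/50$ for Lemma 6(b), or so that $p=\eta/50$ for Lemma 6(c). In both cases $1\le R^2\le2\log(1/p)\le C\Lambda$. The resulting lower bounds are $c\sigma\eta/\Lambda^2$ and, for $\delta=0$, $c\eta/\Lambda^2$. ∎
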